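# UNIFORMLY STABLE PHASE RETRIEVAL WITH FFT COMPLEXITY: PASSIVE SAMPLERS WITH Θ(N log N) COUPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of a structured sampler can be measured by the number of two-port couplers ($2\times2$ unitary operations) that realize it. It is shown that stable phase retrieval in $\mathbb C^N$ by such a passive network costs $\Theta(N\log N)$ couplers. This many are necessary for a dimension-free stability constant, even on 2-sparse signals. Conversely, $O(N\log N)$ couplers and $O(N)$ detectors suffice for stability on all of $\mathbb C^N$, with a constant arbitrarily close to the best possible one. For large $N$, $(4+\delta)N$ detectors suffice if a smaller dimension-free constant is accepted. For every $s$, a related network with $O(s\log(eN/s))$ detectors serves all $s$-sparse signals at once. Its randomized, lifting-free decoder runs in nearly linear time and has order-optimal sensitivity to arbitrary noise in the magnitudes. The constructions are probabilistic and their constants are large.

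***Index Terms*—** Sparse Phase Retrieval, Structured Sampling, Stability, Beam Splitter Networks, Euclidean Sections.

## 1. INTRODUCTION

Optical and X-ray detectors record the magnitude of a field and lose its phase [1]. A sampler for phase retrieval must therefore mix the entries of the signal before detection. Ideally it uses few measurements, is stable for every signal, and is as cheap to apply as a Fourier transform.

Dense Gaussian samplers meet the first two demands. They work for all of $\mathbb C^N$ with $O(N)$ measurements [3], and their condition number becomes optimal as the oversampling grows [4]. Composed with a compressed sensing matrix, they recover $s$-sparse signals from $O(s\log(eN/s))$ measurements [5, 6]. However, applying them takes a number of operations proportional to their number of entries.

Structured samplers are much cheaper. Qiao and Pal [2] append a random reference $\mathbf v^H\mathbf x$ to the signal and recover it from $O(s\log N)$ Fourier intensities by cancellation and $l_1$ minimization. Their error bound grows with the dimension, and the cancellation returns nothing when $\mathbf v^H\mathbf x=0$. Guarantees for coded diffraction with on the order of $\log N$ or more masks [7, 8] use at least $N\log N$ measurements. Combinatorial designs [9, 10] decode quickly, but do not give dimension-free stability for all signals under arbitrary noise.

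A similar gap exists for linear measurements. A stack of polylogarithmically many randomized Hadamard transforms acts like a Gaussian matrix on every vector [11], but has $N\,\mathrm{polylog}\,N$ rows. The structured embeddings of $l_2^N$ into $l_1$ in [12, 13] have superlinear dimension or cost $N^{1+a}$ with $a>0$. The FFT-speed matrices of [14] have the optimal number of rows only for $s$ up to about $\sqrt N$.

This paper shows that the three demands are compatible. We construct a *Balanced Fourier Sampler* (BFS), a passive network with $O(N)$ outputs and $O(N\log N)$ couplers that resembles a Gaussian matrix on every two-dimensional subspace. Its stability constant is nearly optimal, and no passive network with dimension-free stability is smaller by more than a constant factor. Partial versions of it give $(4+\delta)N$ detectors for general signals (without an efficient decoder) and $O(s\log(eN/s))$ detectors for sparse signals (with a fast randomized decoder).

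Several ideas are borrowed. The lower bound uses Ailon's matrix entropy [15]. The BFS follows the pattern of an uncertainty principle followed by an extractor [12, 16], with the tensor powers of [13] and a zig-zag step [17]. The new point is that a bound of Rudelson and Vershynin [18] leaves only a polylogarithmic imbalance, which local mixing removes at constant redundancy. The decoder combines alternating projections [19] with the thresholding method of [20], in the two-stage arrangement of [5, 6].

## 2. PROBLEM SETTING AND LIMITS OF STRUCTURED SAMPLERS

### 2.1. Problem Setting

Let $\mathbf x\in\mathbb C^N$ with $N\ge2$. We observe
$$\mathbf y=|\mathbf A\mathbf x|+\mathbf e\in\mathbb R^M,\tag{1}$$
where the modulus is entrywise and $\mathbf e$ is arbitrary. Unmarked norms are Euclidean or operator norms. Errors are measured by
$$d(\mathbf x,\mathbf x')=\min_\phi\|\mathbf x-e^{j\phi}\mathbf x'\|.$$
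We write $\mathrm{ph}(z)=z/|z|$, with $\mathrm{ph}(0)=1$, and $\circ$ for the entrywise product.

**Definition 1. (Sampling network)** *A network on $n$ modes is a product of couplers, each a $2\times2$ unitary acting on any two coordinates of $\mathbb C^n$. The signal enters $N$ modes, the other inputs are zero, and $M$ output modes are detected. The sampler $\mathbf A$ is the resulting $M\times N$ submatrix. The depth is the number of layers of disjoint couplers.*

The sampler is **$c$-stable** on a set if, for all $\mathbf x,\mathbf x'$ in that set,
$$\big\||\mathbf A\mathbf x|-|\mathbf A\mathbf x'|\big\|\ge c\,d(\mathbf x,\mathbf x').$$
Networks are passive, that is, $\|\mathbf A\|\le1$. Hence $c$ cannot be inflated by rescaling.

We call a network **fast** if it has $O(N)$ modes and depth $O(\log N)$. It then has $O(N\log N)$ couplers, and $\mathbf A$ and $\mathbf A^H$ can be applied in $O(N\log N)$ arithmetic operations. Implied constants may depend on accuracy parameters, but never on $N$ or $s$.

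The unitary DFT $\mathbf F$ of size $2^k$ has depth $O(k)$, by the FFT. Any isometry into $\mathbb C^m$ can be realized on $m$ modes with depth $O(m)$ [21].

### 2.2. Limitations of Passive Networks

**Theorem 1.** *Suppose that a network with $M$ detectors is $c$-stable on the 2-sparse vectors of $\mathbb C^N$, with $c>0$. Then it has at least $\frac{c^2}{2}N\log_2N$ couplers and depth at least $\frac12\log_2N$. Moreover,*
$$c^2\le\min\{1-\pi/4,\ M/N\}.$$

*Proof.* Let $\mathbf B$ be the $n\times N$ isometry from the signal to all modes after some of the couplers have acted. Put
$$p_{ik}=|B_{ik}|^2,\qquad H=\sum_{i,k}p_{ik}\log_2(1/p_{ik}).$$
Initially $H=0$, and $\sum_kp_{ik}\le1$ always holds.

A coupler on modes $i,i'$ preserves $\sigma_k=p_{ik}+p_{i'k}$. These two entries contribute between $\sigma_k\log_2(1/\sigma_k)$ and $\sigma_k\log_2(1/\sigma_k)+\sigma_k$ to $H$. Thus each coupler raises $H$ by at most $\sum_k\sigma_k\le2$.

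Now consider the complete network. The sum and the difference of the $k$th and $l$th basis vectors are at distance $d=2$. Since $\big||a+b|-|a-b|\big|\le2\min(|a|,|b|)$, stability gives
$$\sum_i\min(p_{ik},p_{il})\ge c^2\qquad(k\ne l).\tag{2}$$
For $p=p_{ik}>0$,
$$\sum_{l\ne k}\min(p,p_{il})\le\min\{(N-1)p,\,1-p\}\le(N-1)\,\frac{p\log_2(1/p)}{\log_2N}.$$
The last step is immediate if $p\le1/N$. Otherwise it follows from $\frac{u-1}{N-1}\le\frac{\log u}{\log N}$ for $u=1/p\in[1,N]$, which holds by concavity. Summing (2) over ordered pairs gives $H\ge c^2N\log_2N$, and hence the coupler bound.

At depth $D$, each row and column of $\mathbf B$ has at most $2^D$ nonzero entries. By (2), every two columns share a nonzero row, so $4^D\ge N$.

Comparing each basis vector with zero gives $Nc^2\le\|\mathbf A\|_F^2\le M$.

The remaining bound is due to [4]. Let $\mathbf x,\mathbf x'$ be a Haar random orthonormal basis of the first two coordinates. A row whose restriction to these coordinates is $\mathbf a$ gives magnitudes $\|\mathbf a\|\sqrt U$ and $\|\mathbf a\|\sqrt{1-U}$, with $U$ uniform on $[0,1]$. Now use $\mathbb E(\sqrt U-\sqrt{1-U})^2=1-\pi/4$, together with $\sum\|\mathbf a\|^2\le2=d(\mathbf x,\mathbf x')^2$. □

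**Remark 1.** The coupler bound uses (2) only on average. A random network that satisfies (2) with probability $1/2$ for each separate pair still needs $\frac{c^2}4N\log_2N$ couplers in expectation.

## 3. THE BALANCED FOURIER SAMPLER

**Definition 2. (Gaussian-like sampler)** *An isometry $\mathbf A:\mathbb C^N\to\mathbb C^M$ is $\varepsilon$-Gaussian if the following holds for every orthonormal pair $\mathbf u,\mathbf v$. A uniform index $I\in\{1,\dots,M\}$ can be coupled with a standard complex Gaussian vector $(\xi,\zeta)\in\mathbb C^2$ so that*
$$\mathbb E\big\|\sqrt M\big((\mathbf A\mathbf u)_I,(\mathbf A\mathbf v)_I\big)-(\xi,\zeta)\big\|^2\le\varepsilon^2.$$

We obtain this property by spreading the energy of every signal evenly over cells of constant size.

**Definition 3. (Balanced isometry)** *View $\mathbb C^J\otimes\mathbb C^q$ as $J$ cells of $q$ modes. An isometry $\mathbf V$ into this space is $\delta$-balanced if, for all $\mathbf x$,*
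$$\sum_{r=1}^J\Big|\|(\mathbf V\mathbf x)_r\|^2-\|\mathbf x\|^2/J\Big|\le\delta\|\mathbf x\|^2.$$

### 3.1. Construction

**Lemma 1.** ([18]; see also [22, Sec. 12.5]) *Let $\mathbf D$ be an $N\times N$ diagonal matrix of independent uniform signs. For $1\le k\le N$ and a universal constant $C$,*
$$\mathbb E\max_{|S|\le k}\big\|(\mathbf F\mathbf D\mathbf F^H)_{S\times S}\big\|\le C\sqrt{k/N}\,\log^2N.$$

The next lemma is essentially contained in [13, 16].

**Lemma 2.** *(i) For each $\delta\in(0,1)$ there is $q\ge2$ such that, for every $b$, a $\delta$-balanced isometry $\mathbb C^b\to\mathbb C^b\otimes\mathbb C^q$ exists.*

*(ii) If $\mathbf V$ is $\delta$-balanced with $J$ cells, so is $\mathbf V\otimes\mathbf I$. If also $\mathbf V'$ is $\delta'$-balanced with $J'$ cells, then $\mathbf V\otimes\mathbf V'$ is $(\delta+\delta')$-balanced with $JJ'$ cells.*

*Proof.* (i) The function $f(\mathbf z)=\sum_r\big|\|\mathbf z_r\|^2-1/b\big|$ is 2-Lipschitz on the unit sphere of $\mathbb C^{bq}$. For uniform $\mathbf z$, each $\|\mathbf z_r\|^2$ has mean $1/b$ and variance at most $1/(b^2q)$. Hence $\mathbb Ef\le q^{-1/2}\le\delta/4$ for large $q$.

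Let $\mathbf V$ be a Haar random isometry. By concentration on the sphere, a fixed unit $\mathbf x$ has $f(\mathbf V\mathbf x)>\delta/2$ with probability at most $2e^{-c_0\delta^2bq}$, where $c_0>0$ is universal. The unit sphere of $\mathbb C^b$ has a $\delta/4$-net of size at most $(12/\delta)^{2b}$. For large $q$, depending only on $\delta$, a union bound and the Lipschitz property give the claim.

(ii) Write the input of $\mathbf V\otimes\mathbf I$ as a sum of slices along the second factor. Cell energies add over slices, so the triangle inequality gives the first claim. Next, $\mathbf V\otimes\mathbf V'=(\mathbf I\otimes\mathbf V')(\mathbf V\otimes\mathbf I)$. The right factor divides the energy among $J$ cells with relative error $\delta$. The left factor divides each cell into $J'$ cells with relative error $\delta'$. □

Fix $\delta\in(0,1)$. Zero padding preserves Definition 2, so we may assume that $N$ is a power of two and is large in terms of $\delta$. Choose powers of two $t\in[1/\delta,2/\delta)$ and $b\in[\log N,2\log N)$. With $\mathbf V$ and $q$ from Lemma 2(i), set
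$$B=b^7,\quad Q=q^7,\quad J=tN,\quad L=J/B,\quad k=\lfloor N/\log^5N\rfloor.$$
The isometry $\mathbf Y=\mathbf V^{\otimes7}:\mathbb C^B\to\mathbb C^B\otimes\mathbb C^Q$ is $7\delta$-balanced. The BFS has three stages.

1. **Masked Fourier transforms.** Apply the isometry
$$\mathbf W\mathbf x=t^{-1/2}(\mathbf F\mathbf D_1\mathbf x,\dots,\mathbf F\mathbf D_t\mathbf x).$$
Choose the diagonal sign matrices so that $\|(\mathbf F\mathbf D_a\mathbf D_{a'}\mathbf F^H)_{S\times S}\|\le1/t$ whenever $a\ne a'$ and $|S|\le k$. This is possible because, for random signs, Lemma 1 bounds the expected sum of these maxima by $Ct^2/\sqrt{\log N}$.

2. **Mix, shift and mix.** Divide the $J$ outputs into blocks of size $B$, indexed by $l\in\mathbb Z_L$. Apply $\mathbf Y$ to each block, obtaining cells $(l,r)$ with $1\le r\le B$. Relabel cell $(l,r)$ as $(l+a_r,r)$. Then apply $\mathbf Y\otimes\mathbf I_Q$ to each new block. This produces $J$ cells of $Q^2$ modes. The shifts $a_r\in\mathbb Z_L$ are chosen so that
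$$\lambda:=\max_{0<\nu<L}\Big|\frac1B\sum_re^{j2\pi\nu a_r/L}\Big|\le C\sqrt{\frac{\log N}{B}}.\tag{3}$$
Random shifts achieve this, by Hoeffding's inequality and a union bound.

3. **Local readout.** Apply the same $R\times Q^2$ isometry $\mathbf G$ to each cell. Choose it so that a uniformly drawn row $\boldsymbol\gamma$ of $\sqrt R\,\mathbf G$ can be coupled with a standard complex Gaussian row $\mathbf g$ with $\mathbb E\|\boldsymbol\gamma-\mathbf g\|^2\le\delta^2$.

   To obtain $\mathbf G$, draw $R$ Gaussian rows and whiten them by their sample second-moment matrix. As $R\to\infty$, that matrix tends to $\mathbf I$ and the empirical law converges in quadratic Wasserstein distance. Thus $R$ depends only on $\delta$.

**Theorem 2.** *For every $\varepsilon>0$ and $N\ge2$ there is a fast network whose sampler is $\varepsilon$-Gaussian.*

*Proof.* **Cost.** The BFS has $JR=O(N)$ modes. Stage 1 has depth $O(\log N)$ and Stage 3 has constant depth. Stage 2 consists of fourteen rounds, each applying $\mathbf V$ to disjoint groups of modes. Each round has depth $O(bq)=O(\log N)$.

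**Stage 1 spreads the energy.** Let $S$ be a set of at most $k$ outputs of $\mathbf W$, partitioned among the $t$ branches. The diagonal blocks of $t(\mathbf W\mathbf W^H)_{S\times S}$ are identities, and the other blocks have norm at most $1/t$. Hence every unit $\mathbf x$ satisfies
$$\|(\mathbf W\mathbf x)_S\|^2\le2/t\le2\delta.\tag{4}$$

**Stage 2 balances it.** Let $p(l)$ be the energy of $\mathbf W\mathbf x$ in block $l$. Write $p=p_1+p_2$, where $p_1$ keeps the $\lfloor k/B\rfloor$ largest values. By (4), $\|p_1\|_1\le2\delta$. Also $\|p_2\|_\infty\le B/k$, so $\|p_2\|^2\le B/k$.

Let $\mu$ be the empirical law of the shifts. By Cauchy–Schwarz and Parseval on $\mathbb Z_L$,
$$\|\mu*p-1/L\|_1\le2\|p_1\|_1+\sqrt L\,\lambda\|p_2\|\le4\delta+\lambda\sqrt{J/k}\le5\delta.$$
The last step holds because (3) gives $\lambda^2J/k=O(t/\log N)$.

After the first use of $\mathbf Y$, the energies of the cells $(l,r)$ differ from $p(l)/B$ by at most $7\delta$ in total. After the shift, the block energies are therefore within $7\delta$ of $\mu*p$ in $l_1$. The second use of $\mathbf Y$ adds at most $7\delta$. Thus the isometry $\mathbf Z$ formed by Stages 1 and 2 is $19\delta$-balanced.

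**Stage 3 makes it Gaussian-like.** Let $\mathbf U=[\mathbf u\ \mathbf v]$ have orthonormal columns. Let $\mathbf U_i$ be the part of $\mathbf Z\mathbf U$ in cell $i$, and put $\boldsymbol\Sigma_i=J\,\mathbf U_i^H\mathbf U_i$. For uniform $i$ and every unit $\mathbf w\in\mathbb C^2$, balance gives
$$\mathbb E_i\,|\mathbf w^H(\boldsymbol\Sigma_i-\mathbf I)\mathbf w|\le19\delta.$$
The average of $|\mathbf w^H\mathbf X\mathbf w|$ over unit $\mathbf w$ is a norm on Hermitian $2\times2$ matrices, so it is equivalent to the trace norm. Using also $(\sqrt a-1)^2\le|a-1|$, we get
$$\mathbb E_i\|\boldsymbol\Sigma_i^{1/2}-\mathbf I\|_F^2\le\mathbb E_i\|\boldsymbol\Sigma_i-\mathbf I\|_{\rm tr}\le C\delta\tag{5}$$
with $C$ universal.

A uniform row of $\sqrt{JR}\,\mathbf A\mathbf U$ is $\sqrt J\,\boldsymbol\gamma\mathbf U_i$, with $i$ independent of $(\boldsymbol\gamma,\mathbf g)$. Replacing $\boldsymbol\gamma$ by $\mathbf g$ costs at most $\delta^2\sum_i\|\mathbf U_i\|_F^2=2\delta^2$ in mean square.

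Write $\sqrt J\,\mathbf U_i=\mathbf O_i\boldsymbol\Sigma_i^{1/2}$, where $\mathbf O_i$ has orthonormal columns. Then $\mathbf g\mathbf O_i$ is standard Gaussian in $\mathbb C^2$. By (5), its mean square distance from $\sqrt J\,\mathbf g\mathbf U_i$ is at most $C\delta$. Taking $\delta$ small completes the proof. □

### 3.2. Stability for All Signals

For $\mathbf y\ne\mathbf 0$, define
$$\mathbf S(\mathbf y)=\mathbf A^H\mathrm{diag}\big(1-e^{-My_i^2/\|\mathbf y\|^2}\big)\mathbf A.$$

**Lemma 3.** *For each $\kappa>0$ there is $\varepsilon\in(0,1)$, independent of the dimensions, such that every $\varepsilon$-Gaussian $\mathbf A$ and every unit $\mathbf x$ satisfy the following.*

*(a) $\big|\,\|\mathbf A\mathbf x\|_1/\sqrt M-\sqrt\pi/2\,\big|\le\kappa$.*

*(b) $\mathbf A$ is $(\sqrt{1-\pi/4}-\kappa)$-stable on $\mathbb C^N$.*

*(c) If $\|\mathbf h\|\le\varepsilon$ and $\mathbf x^H\mathbf h$ is real, then $\big\||\mathbf A\mathbf x|\circ\mathrm{ph}(\mathbf A(\mathbf x+\mathbf h))-\mathbf A\mathbf x\big\|\le\frac34\|\mathbf h\|$.*

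*(d) If $\|\mathbf y-|\mathbf A\mathbf x|\|\le\varepsilon$, then $\|\mathbf S(\mathbf y)-\frac12\mathbf I-\frac14\mathbf x\mathbf x^H\|\le\kappa$.*

*Proof.* Part (a) follows from Definition 2 and $\mathbb E|\xi|=\sqrt\pi/2$.

Suppose that one of (b)–(d) fails along a sequence $\varepsilon_k\to0$. Each counterexample involves a unit $\mathbf x$ and a unit direction $\mathbf u=\alpha_k\mathbf x+\beta_k\mathbf v$, with $\mathbf v\perp\mathbf x$ a unit vector and $\alpha_k,\beta_k$ real:

- In (b), normalize so that $\|\mathbf x'\|\le\|\mathbf x\|=1$ and $\mathbf x^H\mathbf x'\ge0$. Then $\mathbf x'=\mathbf x+\tau_k\mathbf u$, where $\tau_k=d(\mathbf x,\mathbf x')\in(0,2]$.
- In (c), write $\mathbf h=\tau_k\mathbf u$, where $\tau_k\to0$.
- In (d), let $\mathbf u$ attain the norm of the Hermitian error, with its phase chosen suitably.

Realize the couplings of Definition 2 for the pairs $(\mathbf x,\mathbf v)$ with one common Gaussian vector. The normalized outputs $(\xi_k,\zeta_k)$ then converge to $(\xi,\zeta)$ in $L^2$. Along a subsequence they converge almost surely, and the scalar parameters converge too. Put $\omega_k=\alpha_k\xi_k+\beta_k\zeta_k$ and $\omega=\alpha\xi+\beta\zeta$. Every integrand below is bounded by the uniformly integrable sequence $4|\omega_k|^2$, so we may pass to the limit.

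(b) The squared stability ratio is $\mathbb E(|\xi_k+\tau_k\omega_k|-|\xi_k|)^2/\tau_k^2$. If $\tau_k\to0$, it tends to
$$\mathbb E\big(\mathrm{Re}(\omega\,\overline{\mathrm{ph}\,\xi})\big)^2=\alpha^2+\beta^2/2\ge1/2.$$
If $\tau_k\to\tau>0$, let $\xi'=\xi+\tau\omega$ have variance $\sigma^2$, and write $\mathbb E\bar\xi\xi'=\rho\sigma$ with $\rho\in[0,1]$. Then $\tau^2=1+\sigma^2-2\rho\sigma$. The Hermite expansion of the modulus gives
$$\mathrm{Cov}(|\xi|,|\xi'|)\le\rho\sigma\,\mathrm{Var}|\xi|=\rho\sigma(1-\pi/4).$$
Consequently,
$$\mathbb E(|\xi|-|\xi'|)^2\ge\tfrac\pi4(1-\sigma)^2+(1-\tfrac\pi4)\tau^2.$$
In both cases the limiting squared ratio is at least $1-\pi/4$, a contradiction.

(c) The squared ratio is $\mathbb E\big||\xi_k|\,\mathrm{ph}(\xi_k+\tau_k\omega_k)-\xi_k\big|^2/\tau_k^2$. It tends to $\mathbb E\big(\mathrm{Im}(\omega\,\overline{\mathrm{ph}\,\xi})\big)^2=\beta^2/2<9/16$, a contradiction.

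(d) Here $\sqrt M\,y_I/\|\mathbf y\|\to|\xi|$ in $L^2$. Therefore
$$\mathbf u^H\mathbf S(\mathbf y)\mathbf u\to\mathbb E\big[(1-e^{-|\xi|^2})|\omega|^2\big]=\tfrac12+\tfrac14\alpha^2,$$
which is again a contradiction. □

Theorems 1 and 2 and Lemma 3(b) determine the cost of stability.

**Corollary 1.** *Fix $0<c<\sqrt{1-\pi/4}$. For all $2\le s\le N$, the least number of couplers in a network that is $c$-stable on $s$-sparse vectors is $\Theta(N\log N)$. The upper bound is attained with $O(N)$ detectors and depth $O(\log N)$. For $c>\sqrt{1-\pi/4}$, no such network exists.*

**Remark 2.** By Lemma 3(a), complex $l_2^N$ embeds into $l_1^{O(N)}$ with any fixed distortion greater than 1, by a map that takes $O(N\log N)$ operations to apply.

### 3.3. A Near Minimal Number of Detectors

We will use a standard consequence of symmetrization and the Sudakov–Fernique inequality. Let $\mathbf a_i$ be independent bounded random rows, let $\mathcal T$ be a bounded set containing $\mathbf 0$, and let $g_i$ be independent standard complex Gaussians. Then, with $C$ universal,
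$$\mathbb E\sup_{\mathbf h\in\mathcal T}\Big|\sum_i\big(|\mathbf a_i\mathbf h|-\mathbb E|\mathbf a_i\mathbf h|\big)\Big|\le C\,\mathbb E\sup_{\mathbf h\in\mathcal T}\Big|\sum_ig_i\mathbf a_i\mathbf h\Big|.\tag{6}$$

Injectivity on $\mathbb C^N$ alone requires $4N-O(\log N)$ detectors [23], so the following count is nearly minimal.

**Theorem 3.** *For each $\delta\in(0,1)$ there is $c>0$ such that, for all large $N$, some fast network with at most $(4+\delta)N$ detectors is $c$-stable on $\mathbb C^N$.*

*Proof.* Put $m=\lfloor(4+\delta)N\rfloor$ and $\gamma=\delta/20$, so that $(1-\gamma)m\ge(4+\delta/2)N$. Let $\tau>0$ be a small constant, chosen below.

Take a fast $(\tau^2/8)$-Gaussian sampler $\mathbf A$ with $n$ rows. Splitting every output equally preserves Definition 2, so we may assume $n\ge20m/\gamma$. Draw rows $\mathbf a_1,\dots,\mathbf a_m$ of $\sqrt n\,\mathbf A$ independently and uniformly, and detect only these outputs.

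Define $\psi(\xi,\omega)=|\mathrm{Re}\,\bar\xi\omega|/(|\xi|+|\omega|)$, with $\psi(0,0)=0$. It is 2-Lipschitz in each argument. Given $d(\mathbf x,\mathbf x')>0$, rotate $\mathbf x'$ so that $\mathbf x^H\mathbf x'\ge0$. Let $\mathbf u,\mathbf v$ be the normalizations of $\mathbf x+\mathbf x'$ and $\mathbf x-\mathbf x'$. Then $\mathbf u^H\mathbf v$ is real and $\|\mathbf x-\mathbf x'\|\le\|\mathbf x+\mathbf x'\|$. Factoring the difference of squared magnitudes gives, for any row $\mathbf a$,
$$\big||\mathbf a\mathbf x|-|\mathbf a\mathbf x'|\big|\ge d(\mathbf x,\mathbf x')\,\psi(\mathbf a\mathbf u,\mathbf a\mathbf v).\tag{7}$$

Each of the following events has probability at least $3/4$.

1. At most $\gamma m/3$ draws repeat an earlier one. Indeed, the expected number of repeats is at most $m^2/(2n)$.

2. For all $\mathbf h$, $\sum_i|\mathbf a_i\mathbf h|\le C_1m\|\mathbf h\|$, with $C_1$ universal. Indeed, (6) bounds the expected supremum over the unit ball by $m+C\sqrt{mN}$.

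3. At every point of a fixed net, at least $\gamma m$ draws have $\psi(\mathbf a_i\mathbf u,\mathbf a_i\mathbf v)>\tau/2$. The net is taken in the set of unit pairs with real inner product. Its radius is $\gamma\tau/(24C_1)$ in the metric $\|\mathbf u-\mathbf u'\|+\|\mathbf v-\mathbf v'\|$.

To verify the third event, first consider a Gaussian row, with outputs $\xi,\omega$ on $\mathbf u,\mathbf v$. Then $\mathrm{Re}\,\bar\xi\omega$ has the law of $\theta E_1-(1-\theta)E_2$, where $\theta\in[0,1]$ and $E_1,E_2$ are independent unit exponentials. Its density is at most 2. Truncating $|\xi|+|\omega|$ at $2\sqrt{\log(1/\tau)}$ gives
$$\Pr(\psi\le\tau)\le10\tau\log(1/\tau).$$
Definition 2 and Markov's inequality then give
$$\Pr\big(\psi(\mathbf a_i\mathbf u,\mathbf a_i\mathbf v)\le\tau/2\big)\le11\tau\log(1/\tau).$$
A union bound shows that the third event fails with probability at most
$$\big(C/(\gamma\tau)\big)^{4N}\,2^m\,\big(11\tau\log(1/\tau)\big)^{(4+\delta/2)N}.$$
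This is below $1/4$ when $\tau$ is small in terms of $\delta$.

Fix a draw for which all three events hold. By the second event, moving from a pair to its net point changes $\psi$ by more than $\tau/4$ on at most $\gamma m/3$ draws. Every pair therefore has $\psi\ge\tau/4$ on at least $\gamma m/3$ distinct rows. By (7), we may take $c^2=\gamma m\tau^2/(48n)$, which is bounded below independently of $N$. □

## 4. SPARSE PHASE RETRIEVAL USING A PARTIAL BFS

A random subset of the outputs of a BFS preserves the norms of all sparse vectors.

**Lemma 4.** *Fix $\kappa\in(0,1)$. For $1\le k\le N$, put $m_0=k\log(eN/k)$. There are a fast network $\boldsymbol\Phi$ with $m=O(m_0)$ outputs and a number $\theta=\Theta(m_0/\sqrt N)$ such that every $k$-sparse $\mathbf h$ satisfies*
$$(1-\kappa)\|\mathbf h\|\le\|\boldsymbol\Phi\mathbf h\|_1/\theta\le(1+\kappa)\|\mathbf h\|.\tag{8}$$

*Proof.* Padding changes $m_0$ by at most a constant factor, so assume that $N$ is a power of two. Let $\mathbf A$ be a BFS with $n$ rows satisfying Lemma 3(a) with tolerance $\kappa/4$. Let $\mathbf D$ be a random sign matrix. Keep each row of $\mathbf A\mathbf D\mathbf F$ independently with probability $p=\min(1,C_0m_0/n)$, and put $\theta=p\sqrt{\pi n}/2$.

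For every $\mathbf D$, the conditional mean of $\|\boldsymbol\Phi\mathbf h\|_1$ is within $\kappa\theta\|\mathbf h\|/2$ of $\theta\|\mathbf h\|$. This settles the case $p=1$.

Otherwise, let $\Delta$ be the largest deviation from that mean over $k$-sparse $\mathbf h$ with $\|\mathbf h\|\le1$. Let $\mathbf P$ be the diagonal selection matrix and put $\mathbf w=\mathbf A^H\mathbf P\mathbf g$, with $\mathbf g$ standard Gaussian. Then $\mathbb E\|\mathbf w\|^2=pN$. By (6), applied conditionally on $\mathbf D$, $\mathbb E\Delta$ is at most a constant times the expected Euclidean norm of the $k$ largest entries of $\mathbf F^H\mathbf D\mathbf w$.

Given $\mathbf w\ne\mathbf 0$, each entry $Z_l$ of this vector is a Rademacher sum with
$$\mathbb E\exp\big(N|Z_l|^2/(C\|\mathbf w\|^2)\big)\le2.$$
By Jensen's inequality, the $k$ largest values of $|Z_l|^2$ have expected sum at most $Ck\log(2N/k)\|\mathbf w\|^2/N$. Hence
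$$\mathbb E\Delta\le C'\sqrt{pm_0}\le C''\theta/\sqrt{C_0}.$$
For large $C_0$, Markov's inequality gives a realization with $\Delta\le\kappa\theta/2$ and at most $3pn$ retained rows. □

**Definition 4. (Partial BFS)** *Take $\boldsymbol\Phi$ from Lemma 4 with $k=\min(N,6s)$ and $\kappa=1/224$. Feed its outputs into a second BFS $\mathbf A_2$ of input dimension $m$, padded to at least two. Take $\mathbf A_2$ to be $\varepsilon$-Gaussian for a sufficiently small universal $\varepsilon$. The sampler is $\mathbf A=\mathbf A_2\boldsymbol\Phi$.*

This network is fast and has $M=O(s\log(eN/s))$ detectors.

### 4.1. A Lifting-Free Algorithm

Replace negative entries of $\mathbf y$ by zero, which does not increase the noise. If $\mathbf y=\mathbf 0$, return zero. Otherwise, perform the following steps.

1. Apply $T$ power iterations to the matrix $\mathbf S(\mathbf y)$ of $\mathbf A_2$, from a uniformly random unit vector. Scale the result to norm $\|\mathbf y\|$ and call it $\mathbf w$.

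2. Repeat $T$ times:
$$\mathbf w\leftarrow\mathbf A_2^H\big(\mathbf y\circ\mathrm{ph}(\mathbf A_2\mathbf w)\big).$$

3. Put $\boldsymbol\Psi=\boldsymbol\Phi/\theta$ and $\mathbf z=\mathbf 0$. Let $\mathcal H$ keep the $\min(2s,N)$ largest entries of a vector. Repeat $T$ times:
$$\mathbf r=\mathbf w/\theta-\boldsymbol\Psi\mathbf z,\qquad\mathbf z\leftarrow\mathcal H\big(\mathbf z+\|\mathbf r\|_1\boldsymbol\Psi^H\mathrm{ph}(\mathbf r)\big).$$
Return $\mathbf x^\#=\mathbf z$.

### 4.2. Stability of Noisy Recovery

Let $\sigma_s(\mathbf x)$ be the $l_1$ distance from $\mathbf x$ to the set of $s$-sparse vectors.

**Theorem 4.** *For $1\le s\le N$, fix a Partial BFS. Let $\gamma\in(0,1)$ and $T=\lceil C\log(N/\gamma)\rceil$. For every $\mathbf x\in\mathbb C^N$ and every noise vector $\mathbf e$ in (1), the algorithm uses $O(TN\log N)$ arithmetic operations. With probability at least $1-1/N$ over its starting vector,*
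$$d(\mathbf x^\#,\mathbf x)\le C\frac{\sigma_s(\mathbf x)}{\sqrt s}+C\sqrt{\frac NM}\,\|\mathbf e\|+\gamma\|\mathbf x\|.\tag{9}$$
*Here $C$ is a universal constant.*

*Proof.* Put $\mathbf w^\star=\boldsymbol\Phi\mathbf x$. We first show that Steps 1 and 2 achieve
$$d(\mathbf w,\mathbf w^\star)\le C\|\mathbf e\|+(3/4)^T\|\mathbf x\|.\tag{10}$$
Every iterate has norm at most $\|\mathbf y\|\le\|\mathbf w^\star\|+\|\mathbf e\|$. So (10) is immediate if $\|\mathbf e\|\ge\varepsilon\|\mathbf w^\star\|$. Assume the opposite, and let $\varepsilon_1$ be a fixed value for which Lemma 3(c) holds.

By Lemma 3(d) with a small tolerance $\kappa_1$, the matrix $\mathbf S(\mathbf y)$ has one eigenvalue at least $\frac34-\kappa_1$. Its other eigenvalues lie in $[0,\frac12+\kappa_1]$. By eigenvector perturbation, its leading eigenvector is within $O(\kappa_1)$ of $\mathbf w^\star/\|\mathbf w^\star\|$, up to phase.

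The random start has squared overlap at least $1/(mN)$ with that eigenvector, with probability at least $1-1/N$. Choose $\kappa_1$ small in terms of $\varepsilon_1$, and then choose $\varepsilon\le\varepsilon_1/4$ small enough for Lemma 3(d). Step 1 now yields $d(\mathbf w,\mathbf w^\star)\le\varepsilon_1\|\mathbf w^\star\|$.

Rotate $\mathbf w^\star$ so that $\mathbf w^H\mathbf w^\star\ge0$. Since $\mathbf A_2$ is an isometry, Lemma 3(c) shows that the next iterate satisfies
$$d(\mathbf w_+,\mathbf w^\star)\le\tfrac34d(\mathbf w,\mathbf w^\star)+\|\mathbf e\|.$$
The right side is again at most $\varepsilon_1\|\mathbf w^\star\|$, so induction proves (10).

For Step 3, rotate $\mathbf x$ to attain the distance in (10), and put
$$\mathbf x_0=\mathcal H(\mathbf x),\qquad\eta=\|\mathbf w/\theta-\boldsymbol\Psi\mathbf x_0\|_1.$$
Split $\mathbf x-\mathbf x_0$ into groups of $s$ entries in decreasing order of modulus. The Euclidean norms of the groups sum to at most $\sigma_s(\mathbf x)/\sqrt s$. Since $\sqrt m/\theta=O(\sqrt{N/M})$, (8) and (10) give
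$$\eta\le2\frac{\sigma_s(\mathbf x)}{\sqrt s}+C\sqrt{\frac NM}\Big(\|\mathbf e\|+(3/4)^T\|\mathbf x\|\Big).\tag{11}$$

Consider one update $\mathbf z\to\mathbf z_+$. Set $\mathbf h=\mathbf x_0-\mathbf z$ and $\rho=\|\mathbf r\|_1$. Let $\mathbf g$ be the restriction of $\boldsymbol\Psi^H\mathrm{ph}(\mathbf r)$ to the union of the supports of $\mathbf x_0$, $\mathbf z$ and $\mathbf z_+$. This union has at most $k$ elements. By (8) and the definition of $\eta$,
$$\|\mathbf g\|\le1+\kappa,\qquad\mathrm{Re}\,\mathbf g^H\mathbf h\ge\rho-\eta,\qquad\big|\rho-\|\mathbf h\|\big|\le\kappa\|\mathbf h\|+\eta.$$
With $\kappa=1/224$, it follows that
$$\begin{aligned}\|\mathbf h-\rho\mathbf g\|^2&\le\|\mathbf h\|^2-\rho^2+2\rho\eta+3\kappa\rho^2\\&\le14\kappa\|\mathbf h\|^2+7\eta\|\mathbf h\|+3\eta^2\\&\le\big(\tfrac14\|\mathbf h\|+14\eta\big)^2.\end{aligned}$$
The vector $\mathbf z_+$ is a best $2s$-term approximation of $\mathbf z+\rho\mathbf g$. Therefore
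$$\|\mathbf z_+-\mathbf x_0\|\le2\|\mathbf h-\rho\mathbf g\|\le\tfrac12\|\mathbf h\|+28\eta.$$
After $T$ updates, $\|\mathbf x^\#-\mathbf x_0\|\le2^{-T}\|\mathbf x\|+56\eta$. Combining this with (11) and $\|\mathbf x-\mathbf x_0\|\le\sigma_s(\mathbf x)/\sqrt s$ proves (9). The case $\mathbf y=\mathbf 0$ is covered by the same argument with $\mathbf w=\mathbf 0$.

Each iteration uses a constant number of fast transforms and at most one sort, which gives the operation count. □

**Remark 3.** For $s\ge2$, Theorem 1 shows that the depth and the noise factor $\sqrt{N/M}$ are order-optimal among passive networks. Letting $\gamma\to0$ in (9) gives $\|\mathbf h\|\le C\|\mathbf h\|_1/\sqrt s$ on the kernel of $\mathbf A$. Once $s$ exceeds a constant, the Gelfand width bounds [22, Ch. 10] show that this requires $M=\Omega(s\log(eN/s))$, even if phases are observed.

**Remark 4.** When $M\ll N$, stability is necessarily of order at most $\sqrt{M/N}$. At that level Theorem 1 forces only $\Omega(M\log N)$ couplers. The coupler count of the Partial BFS is therefore proved optimal only when $M$ is proportional to $N$.

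## 5. CONCLUSION

Dimension-free stable phase retrieval by a passive network requires, and is achieved by, $\Theta(N\log N)$ couplers. Within this budget one can approach the optimal stability constant, approach the minimal detector count $4N$, or recover all sparse signals from $O(s\log(eN/s))$ magnitudes in nearly linear time. The results are asymptotic, and no numerical performance is claimed. Practical constants and an explicit construction are left open.
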